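# Monotone Partitions of Network Variational Inequalities and the Cost of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partitionable state function is monotone exactly when its partitions are. We ask how much of this reduction survives when the partitions may overlap and may depend on arbitrary linear forms. Our state functions are sums of continuously differentiable terms on the edges of a graph, plus an antisymmetric linear function. Suppose that the Jacobian of the edge sum has symmetric part between $\alpha I$ and $\beta I$, with $\alpha>0$, and antisymmetric part of norm at most $\gamma$. Put $r=\sqrt{\beta/\alpha}+\min\{\beta,\gamma\}/\alpha$. Assume that each node carries at least two, and boundedly many, variables, and that the feasible set is a product containing the nonnegative orthant. Then, on a grid of fixed dimension $d$ and side $k$, monotone partitions need a number of arguments of exact order $\min\{k,r\}^d$ in the worst case. On a long path, the order is thus $\sqrt{\beta/\alpha}$ for gradients and $\beta/\alpha$ for asymmetric functions. The lower bound follows from an obstruction valid on every graph without isolated nodes.

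**Key Words.** Variational inequalities, partitionable functions, monotone operators, network equilibrium, lower bounds, laminates.

## 1. Introduction

Models of markets and transportation networks commonly lead to a variational inequality VI$(F,K)$, which asks for $\bar x\in K$ with $F(\bar x)^T(x-\bar x)\ge0$ for all $x\in K$. Much of the theory of uniqueness, sensitivity, and computation rests on the monotonicity of $F$, that is, on the nonnegativity of

$$\omega_F(x,x')=[F(x)-F(x')]^T(x-x').$$

Dafermos and McKelvey (Ref. 1) call $F$ partitionable when $\omega_F$ is a sum of forms $\omega_{f_j}$ in disjoint groups of variables. Their Theorem 3.1 says that $F$ is then monotone if and only if all the partitions $f_j$ are. Disjointness is a serious restriction. If the supply at each market responds to prices at the neighboring markets, then all prices may have to go into one partition, however sparse the network is.

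In this paper, we remove that restriction. The partitions may overlap, there may be any finite number of them, and their arguments may be arbitrary linear forms in $x$. We ask how many arguments the partitions need if they are all to be monotone, and we call this number the width.

For affine monotone functions, the width is one, by the spectral theorem. If the sparsity pattern is chordal, one can also use pieces on its cliques [Agler *et al.* (Ref. 2)]. Griewank and Toint (Ref. 3) treat the corresponding local question for convex functions. Kubjas *et al.* (Ref. 4) give sufficient conditions for global convex decompositions on chordal graphs. Miller *et al.* (Ref. 5) show that clique-based relaxations of polynomial matrix inequalities can fail even under the running intersection property. These works concern prescribed cliques and do not determine how large nonlinear pieces must be. Moreover, an obstruction to convex pieces need not obstruct monotone ones.

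We find that the width is governed by

$$r=\sqrt{\beta/\alpha}+\min\{\beta,\gamma\}/\alpha,\tag{1}$$

where $\alpha,\beta$ bound the symmetric part of the Jacobian and $\gamma$ bounds its antisymmetric part, apart from a constant matrix. Suppose that interactions are pairwise, that each node carries at least two, and boundedly many, variables, and that $K$ is a product set containing the nonnegative orthant. Then, the worst-case width has order $\min\{k,r\}^d$ on a grid of fixed dimension $d$ and side $k$. On a complete binary tree of depth $h$, it is exponential in $\min\{h,r\}$.

In particular, on a path with $m$ nodes and $\beta/\alpha=m$, every gradient has width $O(\sqrt m)$, while some smooth asymmetric function has width of order $m$. For that function, no decomposition of this kind reduces the dimension by more than a constant factor. An expression like (1) is familiar from the iteration complexity of saddle point problems [Zhang *et al.* (Ref. 6)], but the hard instances there are affine and give no information about the width.

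Section 2 contains the definitions, and Section 3 constructs monotone partitions. In Section 4, we build planar functions whose monotone summands are all nearly isotropic on average. The asymmetric one, in Theorem 4.2, is the main construction of the paper. Section 5 places these functions on the edges of a graph and proves the lower bound. Section 6 treats grids, trees, and the market model of Ref. 1.

## 2. Network Functions and Overlapping Partitions

Let $\Gamma=(V,E)$ be a finite graph with $m$ nodes, none isolated, and maximum degree $\Delta$. Node $v$ carries a vector $x_v$ in a closed convex set $K_v\subseteq\mathbb R^{n_v}$ with nonempty interior. Put

$$K=\prod_vK_v\subseteq\mathbb R^n,\qquad \bar n=\max_v n_v.$$

We write $\operatorname{sym}X$ and $\operatorname{skw}X$ for the symmetric and antisymmetric parts of a matrix, $\|X\|$ for its spectral norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$.

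**Definition 2.1.** A network function is a function $F(x)=F^0(x)+Mx$ on $K$, where $M$ is a constant antisymmetric matrix and

$$F^0_v(x)=\sum_{u:\,uv\in E}g_{vu}(x_v,x_u),\qquad v\in V,\tag{2}$$

with continuously differentiable $g_{vu}$. For $0<\alpha\le\beta<\infty$ and $0\le\gamma\le\infty$, the class $\mathcal F(\alpha,\beta,\gamma)$ consists of the network functions having such a representation with

$$\alpha I\preceq\operatorname{sym}\nabla F^0\preceq\beta I,\qquad\|\operatorname{skw}\nabla F^0\|\le\gamma,\qquad\text{on }K.$$

Thus, $\gamma=0$ means that $F^0$ is a gradient. Throughout, $r$ is given by (1).

**Definition 2.2.** A family of partitions of $F$ consists of finitely many matrices $A_j\in\mathbb R^{L_j\times n}$ and continuous functions $f_j:A_jK\to\mathbb R^{L_j}$ such that

$$\omega_F(x,x')=\sum_j\omega_{f_j}(A_jx,A_jx'),\qquad\forall x,x'\in K.\tag{3}$$

Its width is $\max_jL_j$. We denote by $L^*$ the least $L$ such that every member of $\mathcal F(\alpha,\beta,\gamma)$ has a family of monotone partitions of width at most $L$.

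If $A_j$ selects the variables of a set of nodes $W$, we say that $f_j$ lives on $W$. The definition in Ref. 1 is the case where the $A_j$ select disjoint groups of variables. Every network function has partitions living on the edges, so any width beyond $2\bar n$ is due to the monotonicity requirement alone.

**Definition 2.3.** A cover of $\Gamma$ is a finite family $p$ of functions $p_j:V\to[0,1]$ with $\sum_jp_j=1$. Its supports are the sets $\{v:p_j(v)>0\}$. We put

$$\delta(p)=\max_{uv\in E}\sum_j|p_j(u)-p_j(v)|,\qquad\eta(p)^2=\max_{uv\in E}\sum_j\Big(\sqrt{p_j(u)}-\sqrt{p_j(v)}\Big)^2.$$

The Cauchy–Schwarz inequality gives $\delta(p)\le2\eta(p)$. Covers with small supports and small $\delta$ are closely related to fractional fragility; see Dvořák and Sereni (Ref. 7).

We shall use the level sets $U(j,t)=\{v:p_j(v)>t\}$, $0<t<1$, measuring sets of pairs $(j,t)$ by $\sum_j\int dt$. For every node $v$ and every edge $uv$,

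$$\operatorname{meas}\{v\in U\}=1,\qquad\operatorname{meas}\{v\in U,\ u\notin U\}=\tfrac12\sum_j|p_j(u)-p_j(v)|.\tag{4}$$

## 3. Existence of Monotone Partitions

We give two constructions. The second adapts the IMS localization formula for Schrödinger operators (Ref. 8). It generally produces asymmetric partitions, even from a gradient.

**Theorem 3.1.** Let $F\in\mathcal F(\alpha,\beta,\gamma)$, and let $p$ be a cover with supports $W_j$. Write $\delta=\delta(p)$ and $\eta=\eta(p)$. Suppose that either

(i) $\Delta\beta\delta\le2\alpha$; or

(ii) $\gamma\le\beta$ and $\Delta(9\beta\eta^2+\gamma\delta)\le2\alpha$.

Then, $F$ has monotone partitions living on the sets $W_j$ and on the edges.

**Proof.** The function $H(x)=F^0(x)-\alpha x$ again has the form (2). Fix $x^0\in K$. For $U\subseteq V$, obtain $H^U$ from $H$ by freezing $x_v=x_v^0$ and replacing the component $H_v$ by zero, for every $v\notin U$. Then,

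$$0\preceq\operatorname{sym}\nabla H^U\preceq\beta I,\qquad\|\operatorname{skw}\nabla H^U\|\le\gamma.$$

For $v\in U$, Eq. (2) gives

$$H_v-H^U_v=\sum_{u\notin U:\,uv\in E}\big(H_v^{\{u,v\}}-H_v^{\{v\}}\big).\tag{5}$$

In each case, we choose functions $G_j$ living on $W_j$ for which (5) yields

$$H=\sum_jG_j+\sum_{uv\in E}R_{uv}.$$

Here, $R_{uv}$ has the component $\tau_{vu}(H_v^{\{u,v\}}-H_v^{\{v\}})$ at $v$, the analogous component at $u$, and no others. We then make each term monotone by adding nonnegative multiples of $x_v$ to its components $v$. It suffices that the multiples added at each node total at most $\alpha$, since the unused part of $\alpha x_v$ can be given to any edge at $v$.

*Case (i).* Take the monotone functions $G_j=\int_0^1H^{U(j,t)}\,dt$. By (4), $\tau_{vu}=\tau_{uv}\le\delta/2$. Hence,

$$R_{uv}=\tau_{uv}\big(H^{\{u,v\}}-H^{\{u\}}-H^{\{v\}}\big),$$

which becomes monotone after adding the multiple $\beta\delta/2$ at $u$ and $v$. The total at a node is at most $\Delta\beta\delta/2\le\alpha$.

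*Case (ii).* Take $(G_j)_v=p_j(v)H_v^{W_j}$. Now, $\tau_{vu}=\sum_{j:\,p_j(u)=0}p_j(v)$, so $\tau_{vu}+\tau_{uv}\le\eta^2$. Consequently,

$$\|\nabla R_{uv}\|\le2(\beta+\gamma)\eta^2\le4\beta\eta^2,$$

and the multiple $4\beta\eta^2$ at $u$ and $v$ makes $R_{uv}$ monotone.

Fix $j$, put $\chi_v=\sqrt{p_j(v)}$, and let $D$ multiply the block $v$ by $\chi_v$. Let $S$ and $N$ be the symmetric and antisymmetric parts of $\nabla H^{W_j}$. For every vector $h$,

$$h^T\nabla G_jh=(Dh)^TS(Dh)+\sum_{uv}\big[(\chi_u-\chi_v)^2h_u^TS_{uv}h_v+(\chi_u^2-\chi_v^2)h_u^TN_{uv}h_v\big],$$

where the sum is over the edges inside $W_j$. The first term is nonnegative. Thus, $G_j$ becomes monotone if, for each such edge, we add at both ends the multiple

$$\tfrac12\big[\beta(\chi_u-\chi_v)^2+\gamma|\chi_u^2-\chi_v^2|\big].$$

Summing over $j$ and including the edge terms, we find a total of at most $\Delta(9\beta\eta^2+\gamma\delta)/2\le\alpha$ at each node. □

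**Corollary 3.1.** The conclusion of Theorem 3.1 holds whenever $\eta(p)\le1/(3\Delta r)$.

**Proof.** We have $\delta\le2/(3\Delta r)$. If $\gamma>\beta$, then $r\ge\beta/\alpha$ and (i) holds. Otherwise, $r^2\ge\beta/\alpha$ and $r\ge\gamma/\alpha$ give (ii). □

Our lower bound will assume two variables at each node. The following elementary fact shows that this assumption cannot simply be dropped. For convex functions, compare Section 8 of Ref. 4.

**Proposition 3.1.** If $\Gamma$ is a tree and all $n_v=1$, then every monotone network function has monotone partitions living on the edges.

**Proof.** We induct on the number of edges, allowing merely continuous terms in (2). The case of one edge is trivial. Let $u$ be a leaf with neighbor $v$. Write $F^0=A+B$, with $A$ living on $\{u,v\}$ and $B$ on $V\setminus\{u\}$.

For $t<t'$ in $K_v$, let $a(t,t')$ be the infimum of $\omega_A(x,x')/(t'-t)$ over pairs with $x_v=t$ and $x'_v=t'$. Define $b$ in the same way from $B$. The other variables of $A$ and $B$ are disjoint, so monotonicity gives $a+b\ge0$. Freezing those variables bounds $a$ and $b$ above by increments of continuous functions; in particular, both are finite. Subdividing the segment from $x$ to $x'$ shows that both are superadditive.

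Let $\mu(t,t')$ be the infimum of $\sum_ib(t_i,t_{i+1})$ over subdivisions of $[t,t']$. Then, $\mu$ is additive and $-a\le\mu\le b$. Hence, $\mu$ is the increment of a continuous function $g$. Moving $g(x_v)$ from $B_v$ to $A_v$ makes both functions monotone, the pairs with $x_v=x'_v$ following by continuity. Now, apply the induction hypothesis to the new $B$. □

## 4. Properties of Planar Strain Fields

We study monotone summands through the symmetric parts of their Jacobians.

**Definition 4.1.** A strain field on an open set is a bounded measurable field $P$ of symmetric matrices such that, for all constant vectors $a,b$,

$$\partial_b^2(a^TPa)+\partial_a^2(b^TPb)=2\partial_a\partial_b(a^TPb)\tag{6}$$

in the sense of distributions.

This is the Saint-Venant condition. Direct differentiation verifies it for $P=\operatorname{sym}\nabla G$.

In the rest of this section, we work in the plane. Periodic means $\mathbb Z^2$-periodic, integrals are over the unit square, and $\bar P=\int P$. For a periodic strain field $P$ and a smooth periodic function $\psi$, Eq. (6) gives

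$$\int\langle C\psi,P\rangle=0,\qquad\text{where }C\psi=\begin{bmatrix}\partial_2^2\psi&-\partial_1\partial_2\psi\\-\partial_1\partial_2\psi&\partial_1^2\psi\end{bmatrix}.\tag{7}$$

We measure anisotropy with the matrices

$$J_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

**Definition 4.2.** Let $\sigma\ge2$ and $s=\sigma+3$. Smooth periodic functions $\varphi_1,\varphi_2,\varphi_3:\mathbb R^2\to\mathbb R^2$ form a rigid triple of level $\sigma$ if the fields $S_i=sI+\operatorname{sym}\nabla\varphi_i$ have the following properties:

(i) $S_i\succeq2I$ everywhere;

(ii) for $i=1,2$, every periodic strain field with $0\preceq P\preceq S_i$ satisfies $\langle J_i,\bar P\rangle\le25$;

(iii) $S_3=3I$ on some nonempty open set.

Each $S_i$ has mean $sI$, whereas the bound in (ii) does not grow with $s$. We use this as follows.

**Lemma 4.1.** Given a rigid triple, suppose that $S_i=\sum_jP_{ij}$, $i=1,2,3$, are finite sums of positive semidefinite periodic strain fields. Suppose also that the means $Q_j=\bar P_{ij}$ do not depend on $i$. Let $\mathcal D$ be the set of $j$ such that $\partial_aP_{3j}=0$ for some $a\ne0$. Then,

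$$\sum_{j\notin\mathcal D}\lambda_{\min}(Q_j)\ge s-56.$$

**Proof.** For $i=1,2$, the numbers $\langle J_i,Q_j\rangle$ sum to zero. Applying (ii) to the sum of those $P_{ij}$ for which they are positive gives $\sum_j|\langle J_i,Q_j\rangle|\le50$. Every symmetric $2\times2$ matrix satisfies

$$2\lambda_{\min}(Q)\ge\operatorname{tr}Q-|\langle J_1,Q\rangle|-|\langle J_2,Q\rangle|.$$

Therefore, $\sum_j\lambda_{\min}(Q_j)\ge s-50$.

Let $j\in\mathcal D$, with $|a|=1$, and take a unit vector $b\perp a$. By (6), $\partial_b^2(a^TP_{3j}a)=0$. Thus, $a^TP_{3j}a$ is harmonic and periodic, hence constant. It follows that

$$\lambda_{\min}(Q_j)\le a^TQ_ja\le\operatorname{tr}P_{3j}\qquad\text{almost everywhere}.$$

Summing at almost any point of the open set in (iii) gives $\sum_{j\in\mathcal D}\lambda_{\min}(Q_j)\le6$. □

Gradients reach level $\sigma$ with Jacobians of order $\sigma^2$.

**Theorem 4.1.** For every $\sigma\ge2$, there is a rigid triple of level $\sigma$ with $S_i\preceq3\sigma^2I$ and $\varphi_i=\nabla\Lambda_i$, where the $\Lambda_i$ are smooth and periodic.

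**Proof.** Choose a smooth 1-periodic function $\rho$ with mean $\sigma$ and $0\le\rho\le2\sigma^2$, supported on an interval of length $1/\sigma$ in each period. By the Cauchy–Schwarz inequality, $\int_0^1\sqrt\rho\le1$. Let $\zeta$ be periodic with $\zeta''=\rho-\sigma$, and put

$$\Lambda_1=\tfrac12[\zeta(y_1+y_2)+\zeta(y_1-y_2)],\qquad\Lambda_2=\Lambda_3=\zeta(y_1)+\zeta(y_2).$$

Then, $S_2=S_3=\operatorname{diag}(3+\rho(y_1),3+\rho(y_2))$. If $0\preceq P\preceq S_2$, then

$$\langle J_2,\bar P\rangle\le2\int\sqrt{P_{11}P_{22}}\le2\Big(\int_0^1\sqrt{3+\rho}\Big)^2\le2(\sqrt3+1)^2<25.$$

In the basis $a=(1,1)/\sqrt2$, $b=(1,-1)/\sqrt2$, the field $S_1$ is diagonal with entries $3+\rho(y_1\pm y_2)$, and $\langle J_1,P\rangle=2a^TPb$. The pair $(y_1+y_2,y_1-y_2)$ is uniformly distributed modulo $\mathbb Z^2$, so the same estimate applies. The remaining assertions follow from the diagonal forms. □

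Asymmetric functions reach the same level with Jacobians of order $\sigma$ only. To prove this, we construct $\varphi$ together with a test field for (7).

The next lemma is the standard realization of finite laminates [see Müller and Šverák (Ref. 9)], proved in the form that we need. Our iteration is modeled on the staircase laminates of Faraco (Ref. 10) and Conti *et al.* (Ref. 11). The use of equilibrium stresses to constrain expansive motions appears, for linkages, in Connelly *et al.* (Ref. 12).

Consider a finite binary tree whose nodes carry labels $(X,T)$ of $2\times2$ matrices, with $T$ symmetric. Call the tree admissible if each internal label is a convex combination, with positive weights, of the labels of its two children, and these differ by

$$\big(a\xi^T,\ \mu\,\xi^\perp(\xi^\perp)^T\big),\qquad\xi\ne0,\quad\xi^\perp=(-\xi_2,\xi_1)^T.\tag{8}$$

The vectors $a,\xi$ and the scalar $\mu$ may depend on the node. Products of the weights define a probability distribution on the leaves, whose expectation we denote by $\mathbb E$.

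**Lemma 4.2.** Let an admissible tree have root $(X_0,T_0)$, and let the open convex set $\mathcal O$ contain all its matrices $X$. For every continuous function $\Phi$ and every $\epsilon>0$, there are smooth $\varphi,\psi$, compactly supported in $(0,1)^2$, such that $X_0+\nabla\varphi\in\mathcal O$ everywhere and

$$\int\Phi(X_0+\nabla\varphi,\,T_0+C\psi)\le\mathbb E\,\Phi+\epsilon.$$

**Proof.** We induct on the height, using $\varphi=0$, $\psi=0$ for height zero. Let the children of the root have weights $\tau,1-\tau$, with the first label minus the second given by (8).

Choose a smooth 1-periodic $\zeta$ with $-\tau\le\zeta''\le1-\tau$. We require $\zeta''$ to equal $1-\tau$ and $-\tau$ on intervals of lengths close to $\tau$ and $1-\tau$, respectively. Choose a cutoff $0\le\chi\le1$, compactly supported in the square and equal to one on an open set of area close to one. Put

$$\varphi=k^{-1}\chi(y)\,\zeta'(k\xi^Ty)\,a,\qquad\psi=k^{-2}\mu\,\chi(y)\,\zeta(k\xi^Ty).$$

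The pair $(X_0+\nabla\varphi,T_0+C\psi)$ lies within $O(1/k)$ of the segment joining the children's labels. For large $k$, its first entry therefore lies in $\mathcal O$. The pair equals those two labels exactly on open sets whose areas are close to $\tau$ and $1-\tau$.

Fill most of these open sets with finitely many disjoint squares parallel to the axes. On a square with corner $y^0$ and side $t$, add $t\varphi'((y-y^0)/t)$ and $t^2\psi'((y-y^0)/t)$, where $\varphi',\psi'$ come from the induction hypothesis for the relevant child. Outside the squares, $\Phi$ is bounded independently of these choices, and the area is as small as we please. □

**Theorem 4.2.** For every $\sigma\ge2$, there is a rigid triple of level $\sigma$ with

$$S_i\preceq11\sigma I,\qquad\|\operatorname{skw}\nabla\varphi_i\|\le11\sigma.$$

**Proof.** We identify a symmetric matrix $T$ with the polynomial $q(t)=(1,t)T(1,t)^T$. All our matrices $X$ have the form

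$$X=\begin{bmatrix}1&\theta+w\\\theta-w&\theta^2+\lambda\end{bmatrix},\qquad\lambda\ge0.$$

Two kinds of splitting satisfy (8).

*Type I.* The quantity $\theta-w$ is unchanged, and the polynomials differ by a constant. Here, $\xi=(0,1)^T$.

*Type II, with center $c$.* The quantities $\theta+w$ and $(\theta-c)^2+\lambda$ are unchanged, and the polynomials differ by a multiple of $(t-c)^2$. The matrices $X$ then differ by a multiple of $(0,1)^T(1,c)$, so $\xi=(1,c)^T$.

In both types, $w$ changes by plus or minus the change in $\theta$. It therefore averages correctly whenever $\theta$ does, and we record labels as $(\theta,\lambda;q)$. Call a label regular if it is

$$\big(\theta,\ 2b^2;\ \nu[(t-\theta)^2-2b^2]\big),\qquad b,\nu>0.$$

The root is regular, with $\theta=w=0$, $b=1/\sqrt2$, and $\nu=1$. Thus, $X_0=I$ and $T_0=-J_1$. We split each regular label in three steps.

*Step 1 (Type I).* With weights $1/2$, pass to $(c,b^2;q)$, where $c=\theta+e$ and $e=\pm b$. The polynomial is unchanged and can be written as

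$$q=\nu[(t-c)^2+2e(t-c)-b^2].$$

*Step 2 (Type II, with center $c$).* Put $\theta'=c-e/2$. With weights $1/3$ and $2/3$, pass to

$$\big(c+e,\ 0;\ -\nu(t-c-e)^2\big),\qquad\big(\theta',\ \tfrac34b^2;\ 2\nu[(t-\theta')^2-\tfrac34b^2]\big).$$

The first entries average to $c$. The quantity $(\theta-c)^2+\lambda$ equals $b^2$ for the parent and for both children. The two polynomials are $q-2\nu(t-c)^2$ and $q+\nu(t-c)^2$, which average to $q$. Hence, the splitting is admissible. The first child is a leaf, which we call negative.

*Step 3 (Type I).* With weights $1/2$, split the second child into

$$\big(\theta',\ 0;\ 2\nu(t-\theta')^2\big),\qquad\big(\theta',\ \tfrac32b^2;\ 2\nu[(t-\theta')^2-\tfrac32b^2]\big).$$

The first is a leaf, which we call positive. The second is regular, with parameters $\theta'=\theta\pm b/2$, $b'=\sqrt3b/2$, and $\nu'=2\nu$.

Stop after $N$ generations. The regular labels of generation $j\ge0$ have total probability $3^{-j}$, with

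$$\nu=2^j,\qquad b=b_j=2^{-1/2}(\sqrt3/2)^j.$$

Put $B=\sum_{j\ge0}b_j<5.28$. Since $\sum_{i\ge j}b_i\ge4b_j$, every label occurring in generation $j$ satisfies

$$|\theta|+\sqrt\lambda\le\tfrac12\sum_{i<j}b_i+2b_j\le B/2.$$

Hence, $\theta^2+\lambda<7$. Also, $w$ changes by at most $2b_j$ in generation $j$, so $|w|\le2B<11$. All the matrices $X$ therefore lie in

$$\mathcal O=\{X:\ -\sigma^{-1}I\prec\operatorname{sym}X\prec9I,\ \|\operatorname{skw}X\|<11\}.$$

Let $T_-\succeq0$ denote the negative part of $T$, and set

$$\Phi(X,T)=\langle T_-,\,3I+\sigma\operatorname{sym}X\rangle.$$

At a positive leaf, $\Phi=0$. At a negative leaf, $T_-=\nu uu^T$ with $u=(-\theta,1)^T$, and $(\operatorname{sym}X)u=0$. The term containing $\sigma$ thus vanishes, and $\Phi=3\nu(1+\theta^2)\le24\nu$. At the regular leaves of generation $N$, we have $\Phi=O(\sigma2^N)$. Consequently,

$$\mathbb E\,\Phi\le24\sum_{j\ge0}2^j3^{-j-1}+O\big(\sigma(2/3)^N\big)=24+O\big(\sigma(2/3)^N\big).$$

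For large $N$, Lemma 4.2 supplies $\varphi,\psi$ for which the integral of $\Phi$ is at most 25. Extend them periodically, and put $\varphi_1=\sigma\varphi$ and $T=-J_1+C\psi$. Then,

$$S_1=3I+\sigma\operatorname{sym}(I+\nabla\varphi)$$

lies between $2I$ and $(3+9\sigma)I\preceq11\sigma I$, and $\|\operatorname{skw}\nabla\varphi_1\|\le11\sigma$. For a periodic strain field with $0\preceq P\preceq S_1$, Eq. (7) gives

$$\langle J_1,\bar P\rangle=-\int\langle T,P\rangle\le\int\langle T_-,P\rangle\le\int\langle T_-,S_1\rangle\le25.$$

To obtain $\varphi_2$, conjugate all the labels by the rotation through $\pi/4$ before applying Lemma 4.2. This preserves admissibility, $\mathcal O$, and $\Phi$, and carries $J_1$ to $J_2$.

Finally, take $\varphi_3=(\zeta'(y_1),\zeta'(y_2))$, where $\zeta$ is periodic and $\zeta''=\rho-\sigma$. Here, $\rho$ is smooth and 1-periodic, has mean $\sigma$, vanishes on an interval, and satisfies $0\le\rho\le3\sigma$. □

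## 5. Lower Bound for the Width

We now place a rigid triple on every edge, using the first variable at each node. The second variable acts as a switch which selects the edge and the member of the triple. Condition (6) will prevent the mean strain of a partition from responding to the switches.

**Theorem 5.1.** Let $n_v\ge2$ for all $v$, and let $K\supseteq\mathbb R^n_+$. For all $\alpha,\beta,\gamma$, there is an infinitely differentiable $F\in\mathcal F(\alpha,\beta,\gamma)$ with the following property. If $F$ has monotone partitions of width $L$, then $\Gamma$ has a cover $p$ whose supports have at most $L$ nodes each and which satisfies

$$\delta(p)\le5000/r.$$

**Proof.** By scaling, assume that $\alpha=1$. If $r<88$, take $F(x)=x$ and the cover by single nodes, for which $\delta=2$. Otherwise, put $\sigma=r/44\ge2$ and $s=\sigma+3$.

If $\sqrt\beta\ge r/2$, take the triple of Theorem 4.1. If not, then $\min\{\beta,\gamma\}\ge r/2$, and we take the triple of Theorem 4.2. In both cases,

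$$2I\preceq S_i\preceq(\beta/2)I,\qquad\|\operatorname{skw}\nabla\varphi_i\|\le\gamma/2.\tag{9}$$

*Step 1: The function.* Write $x=(y,z)$, where $y\in\mathbb R^V$ collects the first variable of each node and $z$ collects all the others. Let $z_v$ be the second variable of node $v$. Orient the edges, and let $B_{uv}$ insert a planar vector into the coordinates $y_u,y_v$.

For $t=(uv,i)\in E\times\{1,2,3\}$, choose smooth functions $\chi_t:\mathbb R\to[0,1]$ with pairwise disjoint compact supports in $(0,\infty)$. Each $\chi_t$ is to equal one on some open interval $I_t$. For a large number $k$, put $c_t(z)=\chi_t(z_u/k)\chi_t(z_v/k)$. In the two respective cases, define

$$F=sx+\nabla\sum_tc_t(z)\Lambda_i(y_u,y_v),\qquad F=sx+\sum_tc_t(z)B_{uv}\varphi_i(y_u,y_v).$$

Either function has the form (2), and, uniformly on $\mathbb R^n$,

$$\nabla F=sI+\sum_tc_t(z)B_{uv}\nabla\varphi_i(y_u,y_v)B_{uv}^T+O(1/k).\tag{10}$$

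The error term vanishes in the $yy$ block.

At any point, each node belongs to at most one $t$ with $c_t\ne0$. The main term of (10) is therefore block diagonal. Its nontrivial blocks are convex combinations of $sI$ and $sI+\nabla\varphi_i$. By (9), $F\in\mathcal F(1,\beta,\gamma)$ for large $k$. For the antisymmetric part, note that $\nabla F$ is symmetric in the first case and that $\gamma>0$ in the second.

*Step 2: Periodic strain fields.* Suppose that (3) holds with monotone $f_j$, and put $G_j(x)=A_j^Tf_j(A_jx)$. Set $x'=x+\tau a$ in (3), divide by $\tau^2$, and let $\tau\to0$. On the open orthant, the distributions $P_j=\operatorname{sym}\nabla G_j$ then satisfy

$$P_j\succeq0,\qquad\sum_jP_j=\operatorname{sym}\nabla F,\qquad\partial_dP_j=0\quad\text{for }d\in\ker A_j.\tag{11}$$

The first two relations give $0\preceq P_j\preceq\beta I$. Thus, the $P_j$ are bounded functions, and they are strain fields.

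Average the translates $P_j(y+h,z)$ over $h\in\{1,\ldots,N\}^V$, and pass to weak-star limits in $L^\infty$ along a common subsequence. Since $\nabla F$ is periodic in $y$, both (6) and (11) are preserved. A unit shift of any $y_v$ changes the average by at most $2\beta/N$. We may therefore assume that the $P_j$ are periodic in $y$, and we extend them to all $y\in\mathbb R^V$.

*Step 3: Independence of the switches.* Let $Q_j(z)$ be the mean over $y$ of the $yy$ block of $P_j$. Use (6) with $a$ in the $y$-space and $b$ in the $z$-space. The terms containing $\partial_a$ have mean zero, so

$$\partial_b^2(a^TQ_ja)=0,\qquad\text{for all such }a,b.$$

Thus, $Q_j$ is affine on an orthant. Being bounded, it is constant. By (10) and (11), $\sum_jQ_j=sI$.

*Step 4: One edge.* Fix an edge $uv$. For $t=(uv,i)$, choose a box in the open $z$-orthant on which $z_w/k\in I_t$ for all nodes $w$. Let $P_{ij}(y_u,y_v)$ be the average of $B_{uv}^TP_jB_{uv}$ over this box and over the other coordinates of $y$.

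These are positive semidefinite periodic planar strain fields, and $\sum_jP_{ij}=S_i$ by (10). By Step 3, their means are the principal submatrices $Q_j^{uv}$ of $Q_j$, whatever $i$ is. Hence, Lemma 4.1 applies.

Let $Y_j$ be the intersection of $\ker A_j$ with the $y$-space, and put

$$W_j=\{w\in V:\ d_w=0\text{ for all }d\in Y_j\}.$$

Since $\dim Y_j\ge m-L$, we have $|W_j|\le L$. If $\{u,v\}\not\subseteq W_j$, then some $d\in Y_j$ has $(d_u,d_v)\ne0$. Averaging the last relation of (11) gives $\partial_{(d_u,d_v)}P_{3j}=0$, so $j\in\mathcal D$. Lemma 4.1 now yields

$$\sum_{j:\,u,v\in W_j}\min\{(Q_j)_{uu},(Q_j)_{vv}\}\ge\sum_{j\notin\mathcal D}\lambda_{\min}(Q_j^{uv})\ge s-56.\tag{12}$$

*Step 5: The cover.* Put $p_j(v)=(Q_j)_{vv}/s$ for $v\in W_j$, and $p_j(v)=0$ otherwise. These functions sum to at most one. Complete them to a cover with functions supported on single nodes. By (12), every edge satisfies

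$$\sum_j|p_j(u)-p_j(v)|=2-2\sum_j\min\{p_j(u),p_j(v)\}\le112/s\le5000/r.\qquad\square$$

When the asymmetry may be as large as the symmetric part, our two bounds involve the same graph parameter. Let $N_\Gamma(\epsilon)$ be the least $L$ for which some cover has $\delta(p)\le\epsilon$ and supports of at most $L$ nodes. Theorems 3.1(i) and 5.1 give the following result.

**Corollary 5.1.** Under the assumptions of Theorem 5.1, if $\gamma\ge\beta$, then

$$N_\Gamma(5000\,\alpha/\beta)\le L^*\le\bar n\max\big\{2,\ N_\Gamma\big(2\alpha/(\Delta\beta)\big)\big\}.$$

For smaller $\gamma$, the sufficient condition involves $\eta$ and the necessary one involves $\delta$. We do not claim that they match on every graph. They do match on the graphs considered next.

## 6. Examples from Network and Market Equilibria

Throughout this section, $n_v\ge2$ for all $v$ and $K\supseteq\mathbb R^n_+$. Only the lower bounds use these assumptions. The numerical constants have not been optimized.

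For an integer $\ell\ge2$, let $g(i)=\sqrt{2/\ell}\,\sin(\pi i/\ell)$ for $0<i<\ell$, and let $g(i)=0$ for the other integers. Then,

$$\sum_ig(i)^2=1,\qquad\sum_i[g(i+1)-g(i)]^2=2-2\cos(\pi/\ell)\le\pi^2/\ell^2.\tag{13}$$

**Theorem 6.1.** On the grid $\{1,\ldots,k\}^d$, with $k\ge2$ and $d\ge1$,

$$(1/k+5000d/r)^{-d}\le L^*\le\bar n\,\min\{k,19dr\}^d.$$

**Proof.** For the upper bound, take $\ell=\lceil6\pi dr\rceil$ and

$$p_j(v)=\prod_{a=1}^dg(v_a-j_a)^2,\qquad j\in\mathbb Z^d,$$

discarding the functions which vanish on the grid. By (13), $\eta(p)\le\pi/\ell\le1/(3\Delta r)$. The supports are boxes of side at most $\min\{k,\ell-1\}$, and $\ell-1<19dr$. Corollary 3.1 applies.

For the lower bound, take the cover of Theorem 5.1 with $L=L^*$. Let $U$ be a nonempty level set, so that $|U|\le L$. By the Loomis–Whitney inequality (Ref. 13), $|U|^{d-1}$ is at most the product of the sizes of the $d$ projections of $U$ along the axes. Hence, in some direction, at least $|U|^{1-1/d}$ grid lines meet $U$.

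At most $|U|/k$ of these lines lie inside $U$, and each of the others contains an edge leaving $U$. Thus, at least $|U|(L^{-1/d}-1/k)$ edges leave $U$. Integrating over the level sets with (4), we obtain

$$m(L^{-1/d}-1/k)\le|E|\,\delta(p)\le5000\,dm/r.\qquad\square$$

Branching makes the growth exponential. The weighting in the next proof is that of Dvořák and Sereni (Ref. 7, Theorem 13).

**Theorem 6.2.** On the complete binary tree of depth $h\ge1$,

$$[1/(h+1)+2500/r]^{-1}-1\le\log_2L^*\le\log_2\bar n+\min\{h+1,29r\}.$$

**Proof.** For the upper bound, take $\ell=\lceil9\pi r\rceil$ and the functions $g(\operatorname{depth}(v)-j)^2$, $j\in\mathbb Z$. Split each into its restrictions to the connected components of its support. The resulting cover has $\eta\le\pi/\ell\le1/(3\Delta r)$. Its supports have fewer than $2^{\min\{h+1,\ell-1\}}$ nodes, and Corollary 3.1 applies.

For the lower bound, take the cover of Theorem 5.1 with $L=L^*$, and put $q=\lceil\log_2(L+1)\rceil$. Give node $v$ the weight $2^{-\operatorname{depth}(v)}$, so that the total weight is $h+1$. A component of a level set has at most $2^q-1$ nodes. Its weight is therefore at most $q$ times that of its top node.

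By (4), the root is a top node on a set of measure one. Every other node is a top node on a set of measure at most $\delta(p)/2$. Integration gives

$$h+1\le q(1+2500h/r).$$

Since $\log_2L\ge q-1$, the result follows. □

We close with the multicommodity market model in Section 6 of Ref. 1. Its feasible set is an orthant, and its three partitions are the transaction costs $t(Q)$, the supplies $S(\pi)$, and the negative demands $-D(\rho)$. Suppose that $m\ge2$ supply markets lie along a line and that $S$ is a strongly monotone network function on this path. With one commodity, Proposition 3.1 refines $S$ into monotone partitions of two prices each.

With two commodities, the worst-case width over $S\in\mathcal F(\alpha,\beta,\gamma)$ has order $\min\{m,r\}$, by Theorem 6.1. The function in Theorem 5.1 is $s\pi$ plus a bounded function, so adding a constant makes all supplies positive. Mixing supply prices with shipments or demand prices does not help, since freezing those variables turns partitions of the whole state function into partitions of $S$ of no greater width. On a long line, the width thus has order $\sqrt{\beta/\alpha}$ when cross-price effects are symmetric, and order $\beta/\alpha$ when they are unrestricted.

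## References

1. DAFERMOS, S. C., and MCKELVEY, S. C., *Partitionable Variational Inequalities with Applications to Network and Economic Equilibria*, Journal of Optimization Theory and Applications, Vol. 73, No. 2, 1992.
2. AGLER, J., HELTON, J. W., MCCULLOUGH, S., and RODMAN, L., *Positive Semidefinite Matrices with a Given Sparsity Pattern*, Linear Algebra and Its Applications, Vol. 107, pp. 101–149, 1988.
3. GRIEWANK, A., and TOINT, P. L., *On the Existence of Convex Decompositions of Partially Separable Functions*, Mathematical Programming, Vol. 28, pp. 25–49, 1984.
4. KUBJAS, K., KUZNETSOVA, O., ROBEVA, E., SEMNANI, P., and SODOMACO, L., *Log-Concave Density Estimation in Undirected Graphical Models*, arXiv:2206.05227, 2022.
5. MILLER, J., WANG, J., and GUO, F., *Sparse Polynomial Matrix Optimization*, arXiv:2411.15479, 2024.
6. ZHANG, J., HONG, M., and ZHANG, S., *On Lower Iteration Complexity Bounds for the Convex Concave Saddle Point Problems*, Mathematical Programming, Vol. 194, pp. 901–935, 2022.
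7. DVOŘÁK, Z., and SERENI, J. S., *On Fractional Fragility Rates of Graph Classes*, arXiv:1907.12634, 2019.
8. CYCON, H. L., FROESE, R. G., KIRSCH, W., and SIMON, B., *Schrödinger Operators*, Springer, Berlin, Germany, 1987.
9. MÜLLER, S., and ŠVERÁK, V., *Convex Integration for Lipschitz Mappings and Counterexamples to Regularity*, Annals of Mathematics, Vol. 157, pp. 715–742, 2003.
10. FARACO, D., *Milton's Conjecture on the Regularity of Solutions to Isotropic Equations*, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, Vol. 20, pp. 889–909, 2003.
11. CONTI, S., FARACO, D., and MAGGI, F., *A New Approach to Counterexamples to $L^1$ Estimates: Korn's Inequality, Geometric Rigidity, and Regularity for Gradients of Separately Convex Functions*, Archive for Rational Mechanics and Analysis, Vol. 175, pp. 287–300, 2005.
12. CONNELLY, R., DEMAINE, E. D., and ROTE, G., *Straightening Polygonal Arcs and Convexifying Polygonal Cycles*, Discrete and Computational Geometry, Vol. 30, pp. 205–239, 2003.
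13. LOOMIS, L. H., and WHITNEY, H., *An Inequality Related to the Isoperimetric Inequality*, Bulletin of the American Mathematical Society, Vol. 55, pp. 961–962, 1949.
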